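\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\TF}{\mathrm{TF}}
\newcommand{\Norm}{\mathrm{Norm}}
\newcommand{\ReLU}{\mathrm{ReLU}}

\title{Unlimited Chain of Thought Cannot Replace One Layer:\\ Long-prompt In-context Learning Through a Dual Model Lens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softmax attention layer can be read as one gradient step on a dual model trained on the demonstrations. It is natural to expect that chain of thought (CoT) supplies further steps, so that a shallow Transformer can make up for its depth by generating for longer. We prove that on long prompts it cannot. Consider any causal $L$-layer softmax Transformer with bounded attention logits and Lipschitz token-wise maps, run in exact arithmetic on $N$ independent demonstrations. The law of the entire infinite text it samples is reproduced, up to total variation $\widetilde O(N^{-1/6})$, by a learner that takes only $L$ approximate population gradient steps on dual models, that is, $L$ rounds of polynomially many statistical queries. At constant depth, the hidden factor is polynomial in the width, the Lipschitz constants and the exponential of the logit bound. Conversely, $L$ layers can run every such learner without CoT. We deduce an unconditional depth hierarchy that survives unlimited CoT. For every $L$ there is a task that $L+1$ layers learn in context in one forward pass, while $L$ layers stay near chance on long prompts however many tokens they generate.
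\end{abstract}

\section{Introduction}

Language models built on Transformers can pick up a new task from demonstrations placed in the prompt, an ability known as in-context learning (ICL) \citep{brown}. A leading explanation is that the forward pass performs gradient descent. \citet{akyurek}, \citet{oswald} and \citet{bai} construct weights for which it does. A second line of work needs no construction. \citet{irie} and \citet{dai} relate linear attention to a gradient update, and \citet{ren} extend this relation to softmax attention with arbitrary weights. In their account, each layer trains a kernel \emph{dual model} for one step on a representation learning loss. The demonstrations form its training set, the query is its test input, and $L$ layers train $L$ such models in sequence.

This correspondence is an identity about one forward pass. It does not say which tasks can be learned, and it does not cover models that produce a long chain of thought (CoT) before answering. CoT is generally regarded as a substitute for depth. It lets constant-depth Transformers simulate arbitrary polynomial-time computation \citep{merrill,li}, and it lets a single layer run many steps of gradient descent for linear regression \citep{huang}. The task that separates depths in \citet{chen} also becomes easy with CoT. This leads to our question: \textit{If an $L$-layer Transformer with arbitrary weights may generate for as long as it likes, how many gradient steps' worth can it learn from its demonstrations?}

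We show that on long prompts the answer is exactly $L$. First, we prove that the whole infinite CoT can be simulated by a learner that never sees a demonstration and takes $L$ approximate gradient steps on population losses. Then we prove the converse, so that these learners characterize what depth $L$ can learn. Finally, we derive a strict depth hierarchy that holds against unlimited CoT, together with lower bounds for halfspaces and parities. To our knowledge, this is the first separation between consecutive depths that holds for any number of generated tokens. It remains true when the model may run any computation on its own text for free.

Here ``long'' is relative to the model. At constant depth, the number of demonstrations must exceed a polynomial in the width, the Lipschitz constants and $e^{\beta}$, where $\beta$ bounds the attention logits. This covers a fixed model on growing prompts, as well as logits up to a small multiple of $\log N$. Some such condition is necessary, as we explain in Section~\ref{sec:main}.

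\section{Preliminaries}

Throughout, $C$ denotes an absolute constant that may change from line to line, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\TV$ is total variation distance.

\subsection{In-context Learning with Chain of Thought}\label{sec:model}

A \emph{task} is a distribution $P$ on a finite set $\Z$ of demonstrations, with $|\Z|\ge2$. Positions $1,\dots,N$ hold independent samples $z_1,\dots,z_N\sim P$, one per token. Position $N+1$ holds a query token $u_0$. The later positions hold generated tokens $u_1,u_2,\dots$ from a finite vocabulary $\Sigma$, and we call this infinite sequence the \emph{transcript}.

The token at position $i$ is embedded as $h_i^{(0)}\in\R^d$ by an arbitrary map $E_i$. In layer $l$, head $a\in[H]$ applies maps $Q_i^{(l,a)},K_i^{(l,a)},V_i^{(l,a)}$ to $h_i^{(l-1)}$ to obtain $q_i,k_i,v_i\in\R^d$. The layer then computes
\begin{equation}\label{eq:layer}
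o_i^{(l,a)}=\frac{\sum_{j\le i}e^{q_i^Tk_j}v_j}{\sum_{j\le i}e^{q_i^Tk_j}},\qquad
h_i^{(l)}=F_i^{(l)}\big(h_i^{(l-1)},o_i^{(l,1)},\dots,o_i^{(l,H)}\big).
\end{equation}
At each position $i>N$, the next token is sampled from $\mathrm{softmax}(U_i(h_i^{(L)}))$.

For $\lambda\ge1$ and $\beta\ge0$, let $\TF(L,H,d,\lambda,\beta)$ be the class of such $L$-layer models in which
\begin{itemize}
\item the maps $Q,K,V,F$ and each coordinate of $U$ are $\lambda$-Lipschitz;
\item the maps $Q,K,V$ satisfy $\|q\|^2\le\beta$, $\|k\|^2\le\beta$ and $\|v\|\le1$.
\end{itemize}
It is enough to check the norm bounds on reachable states, since we can compose with projections onto balls. Every fixed pre-normalized Transformer with global attention and a positive normalization constant belongs to such a class. Residual connections, feed-forward networks (FFNs) of any size, and absolute or rotary position encodings are all allowed.

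We grant the model one more ability. \emph{At positions $i>N$, all maps may depend arbitrarily on the query and the tokens generated so far.} This covers tool calls, external memory and any other computation on the model's own text.

\subsection{The Dual Form of Softmax Attention}

Let $\phi(x)=(x^{\otimes r}/\sqrt{r!})_{r\ge0}$, so that $\phi(q)^T\phi(k)=e^{q^Tk}$. For one head, consider the dual model $f(x)=W\phi(x)$ and the loss
\begin{equation}\label{eq:loss}
\mathcal L_i(W)=-\sum_{j\le i}[v_j;1]^TW\phi(k_j).
\end{equation}
A unit gradient step from zero gives $W_i=\sum_{j\le i}[v_j;1]\phi(k_j)^T$. The head's output is
\[
o_i=\Norm\big(W_i\phi(q_i)/i\big),\qquad\text{where }\ \Norm([x;D])=x/\max\{D,e^{-\beta}\}.
\]
This is the dual model of \citet{ren} with one change, familiar from \citet{katharopoulos}. The normalizer is an extra output coordinate, so the trained weights do not depend on the test input. The maximum has no effect on the true weights, but it makes the formula meaningful for every $W$.

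Write $\Phi_j^{(l)}(h)$ for the tuple, over all heads, of the matrices $[v;1]\phi(k)^T$ produced from state $h$. Then Eq.~\eqref{eq:layer} becomes
\begin{equation}\label{eq:dual}
W_i^{(l)}=\sum_{j\le i}\Phi_j^{(l)}\big(h_j^{(l-1)}\big),\qquad h_i^{(l)}=R_i^{(l)}\big(h_i^{(l-1)},W_i^{(l)}\big),
\end{equation}
where $R_i^{(l)}(h,W)$ applies $F_i^{(l)}$ to $h$ and the vectors $\Norm\big(W^{a}\phi(Q_i^{(l,a)}(h))/i\big)$. We measure weights by their test outputs, using the seminorm
\[
|W|_*=\max_{a\in[H]}\ \sup_{\|q\|^2\le\beta}\|W^{a}\phi(q)\|.
\]
We also fix the notation $G=2\sqrt H\lambda^2e^{3\beta}$.

\subsection{Gradient Descent on Population Dual Losses}

The loss in Eq.~\eqref{eq:loss} is linear in the weights. Its population version therefore has the form $\mathcal L(w)=-\E_{z\sim P}\,w^Tg(z)$ for a feature map $g$, and a unit gradient step from zero returns $\E_Pg$.

An \emph{$L$-step dual learner of size $M$} takes $L$ such steps. In each step it chooses a map $g:\Z\to[-1,1]^M$, based on its random seed and the earlier steps. It then receives weights $\widehat w$ with
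\[
\|\widehat w-\E_Pg\|_\infty\le1/M.
\]
Errors of this size are called \emph{admissible}, and they may be chosen adversarially. After its last step, the learner receives $u_0$ and produces its output. Its computation is unrestricted. This is the statistical query (SQ) model of \citet{kearns} with $L$ rounds of adaptivity.

\section{Connecting Chain of Thought with Gradient Descent}

In this section we ask two things: (i) \textit{How accurately must the dual models be known in order to reproduce an infinite transcript?} (ii) \textit{How many population gradient steps does that accuracy cost?}

\subsection{Generated Tokens Test the Dual Models}

By Eq.~\eqref{eq:dual}, the demonstrations affect generation only through $W_N^{(1)},\dots,W_N^{(L)}$. Generated tokens evaluate these models and add their own terms, but they never recompute the representation of a demonstration. We can therefore \emph{decode from} any other weights $\widehat W^{(1)},\dots,\widehat W^{(L)}$, by substituting them for the first $N$ terms of the sums in Eq.~\eqref{eq:dual}.

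\begin{lemma}\label{lem:decode}
Fix the demonstrations and the query. Suppose $|W_N^{(l)}-\widehat W^{(l)}|_*\le\Delta_l$ for all $l$, and put $\delta=G\sum_{l=1}^L(5G^2)^{L-l}\Delta_l$. Along every token history, the true output logits and those decoded from $\widehat W$ differ by at most $\lambda\delta/N$. The laws of the two infinite transcripts are within total variation $\lambda\delta/\sqrt{2N}$.
\end{lemma}

The proof is in Appendix~\ref{app:decode}. The length of the CoT does not appear because each new token dilutes the attention paid to the prompt.

The lemma asks for accuracy $o(\sqrt N)$. A generalization bound of the kind proved by \citet{ren} places $W_N$ only within $O(\sqrt N)$ of its population value, and this gap is real. To see this, let the $z_j$ be fair signs with sum $S$. Take one uniform head, give all later tokens value zero, and use the logits $\pm\lambda S/i$. The sum of the first $N$ generated signs is then asymptotically normal with variance $(1+\lambda^2\log^22)N$, while population weights give variance $N$. A long CoT thus sees the sampling fluctuations of the prompt, and a simulation must reproduce them.

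\subsection{The Gradient Descent Process of ICL with Unlimited CoT}\label{sec:main}

Our main theorem says that these fluctuations cost no additional step. Define
\begin{equation}\label{eq:eps}
\varepsilon_N=6\,(LHd)^{3/2}\,\big(20H\lambda^4e^{6\beta}\log(eN)\big)^{L}\,N^{-1/6}.
\end{equation}

\begin{theorem}\label{thm:main}
For every Transformer in $\TF(L,H,d,\lambda,\beta)$ and every $N$, there is an $L$-step dual learner of size $M\le CL^6N^{12}\log|\Z|$ with the following property. For every task $P$, every query $u_0$ and all admissible errors, the learner outputs an infinite sequence whose law is within total variation $\varepsilon_N$ of the law of the Transformer's transcript.

The same holds for greedy decoding, with $\varepsilon_N$ increased by the probability that the two largest output logits are ever within $N^{-1/2}$ of each other.
\end{theorem}

The proof is in Appendix~\ref{app:main}. We discuss the statement and its proof below.

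\textbf{Idea of the Proof:} We cut the prompt into blocks of about $N^{1/3}$ demonstrations. Tokens in a block read the dual models as they stood at the end of the previous block. Each block's contribution to each layer then receives Gaussian noise on the scale of a \emph{single} demonstration. These changes move the weights by $\widetilde O(N^{1/3})$, which is too little for an infinite CoT to notice.

The noise makes the law of a block's contributions depend on $P$ only through polynomially many expectations, up to a small error. So the block can be simulated from any surrogate task that matches those expectations. Treating the blocks in order would take about $N^{2/3}$ steps. However, the features of block $b$ in layer $l$ depend only on contributions from earlier blocks \emph{and} lower layers. The same joint law can therefore be sampled one layer at a time, with all blocks in parallel, in $L$ steps.

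\textbf{Representation Learning Lens:} The theorem divides inference into two phases. While it reads the prompt, the model refines the representation of each demonstration $L$ times, each time using statistics of the previous representation. While it generates, it probes the result. CoT can carry out a great deal of useful computation on these statistics, but it cannot add a round of representation learning.

\textbf{Other Decoding Schemes:} For $k$ independent chains from one prompt, the Kullback--Leibler divergences in Lemma~\ref{lem:decode} add up, and the bound becomes $\sqrt k\,\varepsilon_N$. This covers majority voting and selection by a verifier that sees only the chains. A model that loops over the prompt is covered with $L$ equal to its unrolled depth.

\textbf{Why the Assumptions Are Needed:} Suppose $\beta$ is a large multiple of $\log N$. A head whose keys are nearly orthogonal position codes can then copy any chosen demonstration, so one layer can transcribe the prompt. Sampling or a margin is also needed. With exact greedy decoding, thresholds that depend on the history can read off the digits of an attention output, and for generic values these digits determine the prompt.

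\subsection{Every Dual Learner Is Run by a Transformer of the Same Depth}

The number of steps in Theorem~\ref{thm:main} is matched by a converse that uses no CoT.

\begin{theorem}\label{thm:converse}
Let an $L$-step dual learner of size $M$ output a symbol of $\Sigma$, and let $\epsilon\in(0,1)$. There is a distribution over $\TF(L,1,d,\lambda,0)$, with $d$ and $\lambda$ polynomial in $L,M,1/\epsilon,\log|\Z|$ and $\log|\Sigma|$, such that the following holds for every $P$, every $u_0$ and every $N\ge(2LM/\epsilon)^{CL}$. With probability at least $1-\epsilon$, the first generated token equals the learner's output in a run with admissible errors.
\end{theorem}

The proof is in Appendix~\ref{app:converse}. Its FFNs are Lipschitz maps of unrestricted size, matching the unrestricted computation of the learner. Together, the two theorems identify long-prompt ICL at constant depth $L$, with or without CoT, with $L$-step dual learning, up to polynomial changes in the parameters.

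\section{A Depth Hierarchy That Survives Unlimited Chain of Thought}\label{sec:hierarchy}

Theorem~\ref{thm:main} turns a lower bound on SQ rounds into a lower bound on depth. To separate consecutive depths, we chain together the masked parity idea of \citet{kasiviswanathan}.

\textbf{The Chain Task:} Let $n\ge2$ and $1\le L\le n$. Draw hidden strings $s_1,\dots,s_{L+1}$ independently and uniformly from $\{0,1\}^n$, and put $s_0=0$. A demonstration consists of a uniform input $(t,p,x)\in[L+1]\times[n]\times\{0,1\}^n$ and its label
\[
y=s_{t-1}^Tx+s_{t,p}\pmod 2 .
\]
The query is a fresh input with $t=L+1$, and the goal is to predict its label. Once $s_{t-1}$ is known, the examples of type $t$ can be unmasked and averaged to give $s_t$.

\begin{theorem}\label{thm:hierarchy}
The chain task has the following two properties.
\begin{enumerate}
\item[(i)] There is a Transformer with $L+1$ layers whose first generated token is correct with probability at least $1-1/n$, for all hidden strings and all $N\ge(CLn)^{L+4}$. It has width $O(Ln)$, one uniform attention head per layer, linear value maps, and constant-depth ReLU FFNs with polynomial size and weights.
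\item[(ii)] For every Transformer in $\TF(L,H,d,\lambda,\beta)$ and every $N\le2^{n/40}$, any prediction based on the query and the entire sampled transcript is correct with probability at most
\[
\tfrac12+\varepsilon_N+C2^{-n/20}.
\]
In particular, if $H,d,\lambda,e^\beta\le n^\alpha$ with $\alpha\ge1$, this is $\frac12+O(1/n)$ for all $n^{C\alpha L}\le N\le2^{n/40}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:hierarchy}. An $L$-layer model can learn $s_1,\dots,s_L$ and write them in its CoT, and it then knows exactly which average to compute. But that average needs a new representation of the demonstrations, and all $L$ of their representations have been fixed. The range of $N$ is nonempty for depths up to order $n/(\alpha\log n)$.

The simulation also applies to classical tasks.

\begin{corollary}\label{cor:classical}
The following bounds hold for any prediction based on the query and the entire sampled transcript.
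\begin{enumerate}
\item[(i)] Let $\gamma>0$ be sufficiently small, $n=\lceil\gamma^{-11/5}\rceil$ and $N\le\exp(\gamma^{-1/5}/C)$. For every one-layer Transformer, there is a linear classification task on $\{\pm1\}^{2n}$ with margin $\gamma$ on which its error is at least $\frac12-\sqrt\gamma-\varepsilon_N$.
\item[(ii)] Let $L\le n$ and $N\le2^{n/40}$. For a uniformly random parity on uniform inputs in $\{0,1\}^n$, every $L$-layer Transformer has error at least $\frac12-\varepsilon_N-C2^{-n/20}$.
\end{enumerate}
\end{corollary}

\textbf{Comparison with Linear Regression:} \citet{huang} show that one linear attention layer with CoT performs multi-step gradient descent for least squares. There, every gradient is a function of the second moments of the data, which a single dual step provides. Part (i) shows that, on long prompts, this success does not extend even to large-margin linear classification.

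\section{Related Work}

The closest work is that of \citet{ren}, from which we take the dual model and the view of $L$ layers as $L$ consecutive gradient steps. They treat one forward pass and bound the excess risk of the dual loss. We count the steps of the whole generation process and derive limits on what can be learned. \citet{raj} describe layers as rounds of adaptive measurement under a communication budget, and give numerical and experimental evidence that depth helps for hierarchical priors. \citet{gatmiry} prove depth lower bounds for in-context regression with linear or ReLU attention. Depth hierarchies for decoders of bounded precision are proved by \citet{chen} and \citet{yang}. The bound of \citet{chen} needs no restriction on the logits, so it is incomparable to ours. All of these lower bounds concern models without CoT.

Universality results for CoT \citep{merrill,li,brosamle} use hard attention or attention that can single out one position, which is outside the range where $\varepsilon_N$ is small. \citet{amiri} give lower bounds on the length of CoT under hard attention, and \citet{kraus} give barriers to length-generalizable CoT. Our bounds hold at every CoT length and distinguish $L$ layers from $L+1$.

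Several ideas in the proofs come from elsewhere. \citet{hahn} shows that a single token has vanishing influence under soft attention, and Lemma~\ref{lem:decode} sums estimates of this type over an infinite generation. Noisy block sums are used for private counting by \citet{chan}. Replacing one sample at a time under noise is in the spirit of \citet{cheu}, and random rounding of SQ answers is due to \citet{impagliazzo}. \citet{abbe} simulate gradient descent by statistical queries when its precision is coarser than the sampling error. An unlimited CoT works below that precision, and we must also preserve the number of rounds exactly.

\section{Conclusion and Limitations}

On long prompts, an $L$-layer softmax Transformer learns what $L$ dual gradient steps can learn, however long it generates. Our analysis has three main limitations. (1) The exponents are not optimized, and $\varepsilon_N$ is not small for the logits and depths of current language models. The results do not apply to short prompts, on which a shallow model may copy demonstrations. (2) We assume independent demonstrations and global causal attention. Bidirectional prompts, sliding windows and recency biases are not covered. (3) The simulation is efficient in steps, features and precision, but we do not bound its running time.

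\begin{thebibliography}{99}\small
\bibitem[Abbe et~al.(2021)]{abbe} E.~Abbe, P.~Kamath, E.~Malach, C.~Sandon, and N.~Srebro. On the power of differentiable learning versus PAC and SQ learning. \emph{NeurIPS}, 2021.
\bibitem[Aky\"urek et~al.(2023)]{akyurek} E.~Aky\"urek, D.~Schuurmans, J.~Andreas, T.~Ma, and D.~Zhou. What learning algorithm is in-context learning? Investigations with linear models. \emph{ICLR}, 2023.
\bibitem[Amiri et~al.(2025)]{amiri} A.~Amiri, X.~Huang, M.~Rofin, and M.~Hahn. Lower bounds for chain-of-thought reasoning in hard-attention Transformers. \emph{ICML}, 2025.
\bibitem[Bai et~al.(2023)]{bai} Y.~Bai, F.~Chen, H.~Wang, C.~Xiong, and S.~Mei. Transformers as statisticians: Provable in-context learning with in-context algorithm selection. \emph{NeurIPS}, 2023.
\bibitem[Br\"osamle and Eckstein(2026)]{brosamle} M.~Br\"osamle and S.~Eckstein. The expressive power of low precision softmax Transformers with (summarized) chain-of-thought. arXiv:2605.18079, 2026.
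\bibitem[Brown et~al.(2020)]{brown} T.~Brown et~al. Language models are few-shot learners. \emph{NeurIPS}, 2020.
\bibitem[Chan et~al.(2011)]{chan} T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM TISSEC}, 14(3), 2011.
\bibitem[Chen et~al.(2024)]{chen} L.~Chen, B.~Peng, and H.~Wu. Theoretical limitations of multi-layer Transformer. arXiv:2412.02975, 2024.
\bibitem[Cheu and Ullman(2021)]{cheu} A.~Cheu and J.~Ullman. The limits of pan privacy and shuffle privacy for learning and estimation. \emph{STOC}, 2021.
\bibitem[Dagan and Feldman(2020)]{dagan} Y.~Dagan and V.~Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. \emph{STOC}, 2020. arXiv:1911.04014.
\bibitem[Dai et~al.(2022)]{dai} D.~Dai, Y.~Sun, L.~Dong, Y.~Hao, Z.~Sui, and F.~Wei. Why can GPT learn in-context? Language models secretly perform gradient descent as meta optimizers. arXiv:2212.10559, 2022.
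\bibitem[Gatmiry et~al.(2024)]{gatmiry} K.~Gatmiry, N.~Saunshi, S.~J. Reddi, S.~Jegelka, and S.~Kumar. On the role of depth and looping for in-context learning with task diversity. arXiv:2410.21698, 2024.
\bibitem[Hahn(2020)]{hahn} M.~Hahn. Theoretical limitations of self-attention in neural sequence models. \emph{TACL}, 8, 2020.
\bibitem[Huang et~al.(2025)]{huang} J.~Huang, Z.~Wang, and J.~D. Lee. Transformers learn to implement multi-step gradient descent with chain of thought. arXiv:2502.21212, 2025.
\bibitem[Impagliazzo et~al.(2022)]{impagliazzo} R.~Impagliazzo, R.~Lei, T.~Pitassi, and J.~Sorrell. Reproducibility in learning. \emph{STOC}, 2022.
\bibitem[Irie et~al.(2022)]{irie} K.~Irie, R.~Csord\'as, and J.~Schmidhuber. The dual form of neural networks revisited. \emph{ICML}, 2022.
\bibitem[Kasiviswanathan et~al.(2011)]{kasiviswanathan} S.~P. Kasiviswanathan, H.~K. Lee, K.~Nissim, S.~Raskhodnikova, and A.~Smith. What can we learn privately? \emph{SIAM J. Comput.}, 40(3), 2011.
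\bibitem[Katharopoulos et~al.(2020)]{katharopoulos} A.~Katharopoulos, A.~Vyas, N.~Pappas, and F.~Fleuret. Transformers are RNNs: Fast autoregressive Transformers with linear attention. \emph{ICML}, 2020.
\bibitem[Kearns(1998)]{kearns} M.~Kearns. Efficient noise-tolerant learning from statistical queries. \emph{J. ACM}, 45(6), 1998.
\bibitem[Kraus et~al.(2026)]{kraus} O.~Kraus, Y.~Sarrof, Y.~Yao, A.~Koller, and M.~Hahn. Barriers to universal reasoning with Transformers (and how to overcome them). arXiv:2604.25800, 2026.
\bibitem[Li et~al.(2024)]{li} Z.~Li, H.~Liu, D.~Zhou, and T.~Ma. Chain of thought empowers Transformers to solve inherently serial problems. \emph{ICLR}, 2024.
\bibitem[Merrill and Sabharwal(2024)]{merrill} W.~Merrill and A.~Sabharwal. The expressive power of Transformers with chain of thought. \emph{ICLR}, 2024.
\bibitem[Rahimi and Recht(2007)]{rahimi} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.
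\bibitem[Raj and Reddy(2026)]{raj} R.~Raj and G.~Reddy. When does depth matter for in-context learning? Adaptive inference in deep Transformers. arXiv:2606.16694, 2026.
\bibitem[Ren and Liu(2024)]{ren} R.~Ren and Y.~Liu. Towards understanding how Transformers learn in-context through a representation learning lens. \emph{NeurIPS}, 2024. arXiv:2310.13220.
\bibitem[von Oswald et~al.(2023)]{oswald} J.~von Oswald et~al. Transformers learn in-context by gradient descent. \emph{ICML}, 2023.
\bibitem[Yang et~al.(2025)]{yang} A.~Yang, M.~Cadilhac, and D.~Chiang. Knee-deep in C-RASP: A Transformer depth hierarchy. \emph{NeurIPS}, 2025.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:decode}}\label{app:decode}

We begin with two perturbation bounds. In the second, only one of the two weight tuples has to come from actual tokens.

\begin{lemma}\label{lem:lip}
For all $h,h'$ we have $|\Phi_j^{(l)}(h)|_*\le\sqrt2e^\beta$, $\|\Phi_j^{(l)}(h)\|^2\le2He^\beta$ and
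\begin{equation}\label{eq:lipPhi}
|\Phi_j^{(l)}(h)-\Phi_j^{(l)}(h')|_*\le G\|h-h'\|.
\end{equation}
If $W$ is a sum of $i$ terms as in Eq.~\eqref{eq:dual} and $W'$ is arbitrary, then
\begin{equation}\label{eq:lipR}
\|R_i^{(l)}(h,W)-R_i^{(l)}(h',W')\|\le G\big(\|h-h'\|+|W-W'|_*/i\big).
\end{equation}
\end{lemma}

\begin{proof}
The norm bounds follow from $\|[v;1]\|\le\sqrt2$, $|q^Tk|\le\beta$ and $\|\phi(k)\|^2\le e^\beta$. For Eq.~\eqref{eq:lipPhi}, we have
\[
\|e^{q^Tk}[v;1]-e^{q^Tk'}[v';1]\|\le e^\beta\|v-v'\|+\sqrt{2\beta}\,e^\beta\|k-k'\|\le2\lambda e^{2\beta}\|h-h'\|.
\]

For Eq.~\eqref{eq:lipR}, fix a head and let $q,q'$ be the attention queries of $h,h'$. Put $[x;D]=W\phi(q)/i$, $[x';D']=W'\phi(q')/i$ and $\bar D=\max\{D',e^{-\beta}\}$. We have $D\ge e^{-\beta}$ and $\|x\|\le D$, and hence $|\bar D-D|\le|D'-D|$. Therefore
\[
\Big\|\frac xD-\frac{x'}{\bar D}\Big\|=\Big\|\frac xD\cdot\frac{\bar D-D}{\bar D}+\frac{x-x'}{\bar D}\Big\|\le\sqrt2e^\beta\,\|[x;D]-[x';D']\|.
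\]
The map $q\mapsto W\phi(q)/i$ is $\sqrt{2\beta}\,e^\beta$-Lipschitz on the ball $\|q\|^2\le\beta$, so
\[
\|[x;D]-[x';D']\|\le\sqrt{2\beta}\,e^\beta\lambda\|h-h'\|+|W-W'|_*/i.
\]
Since $2\sqrt\beta\le e^\beta$, each head output moves by at most $\lambda e^{3\beta}\|h-h'\|+\sqrt2e^\beta|W-W'|_*/i$. Applying the $\lambda$-Lipschitz map $F$ to $h$ and the $H$ head outputs gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decode}]
Fix a token history, so that both runs use the same maps, and mark the second run with hats. Let $\delta_0=0$ and $\delta_l=G\Delta_l+5G^2\delta_{l-1}$, so that $\delta_L=\delta$. We claim that
\[
\|h_i^{(l)}-\widehat h_i^{(l)}\|\le\delta_l\,N^{-1/4}i^{-3/4}\qquad\text{for all }i>N.
\]
This is clear for $l=0$. If it holds for $l-1$, then Eq.~\eqref{eq:lipPhi} and $\sum_{j\le i}j^{-3/4}\le4i^{1/4}$ give
\[
|W_i^{(l)}-\widehat W_i^{(l)}|_*/i\le(\Delta_l+4G\delta_{l-1})\,N^{-1/4}i^{-3/4}.
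\]
Eq.~\eqref{eq:lipR} now gives the claim for $l$.

The logits at position $i$ thus differ by a vector $\zeta$ with $\|\zeta\|_\infty\le\theta_i:=\lambda\delta N^{-1/4}i^{-3/4}\le\lambda\delta/N$. Let $\pi$ and $\widehat\pi$ be the two next-token laws. By Hoeffding's lemma,
\[
\mathrm{KL}(\pi\,\|\,\widehat\pi)=\log\E_\pi e^{\zeta-\E_\pi\zeta}\le\theta_i^2/2.
\]
By the chain rule, the divergence between any finite prefixes of the transcripts is at most $\sum_{i>N}\theta_i^2/2\le\lambda^2\delta^2/N$. Pinsker's inequality bounds their total variation by $\lambda\delta/\sqrt{2N}$. The total variation of the infinite sequences is the supremum over finite prefixes.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{A Noisy Blockwise Pass over the Prompt}

Let $B=\lceil N^{1/3}\rceil$. Split $[N]$ into consecutive blocks $I_1,\dots,I_J$ of size at most $B$, where $J=\lceil N/B\rceil\le2N^{2/3}$. Let $\Pi$ keep the coordinates of $\phi$ of degree at most $r_0$. We choose $r_0$ so large that $\sqrt2\sum_{r>r_0}\beta^r/r!\le1/N$, which ensures $|\Phi_j^{(l)}(h)-\Pi\Phi_j^{(l)}(h)|_*\le1/N$. The range of $\Pi$ has finite dimension, and this dimension will not enter any bound.

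Let $\sigma^2=2LHe^\beta$, and let $\xi_b^{(l)}$ be independent standard Gaussian weight tuples in the range of $\Pi$. Start from $\widetilde W_0^{(l)}=0$. For $b=1,\dots,J$, $j\in I_b$ and $z\in\Z$, define
\begin{align*}
\widetilde h_j^{(0)}(z)&=E_j(z), &
\widetilde h_j^{(l)}(z)&=R_j^{(l)}\big(\widetilde h_j^{(l-1)}(z),\widetilde W_{b-1}^{(l)}\big),\\
\psi_j^{(l)}(z)&=\Pi\Phi_j^{(l)}\big(\widetilde h_j^{(l-1)}(z)\big), &
Y_b^{(l)}&=\sum_{j\in I_b}\psi_j^{(l)}(z_j)+\sigma\xi_b^{(l)},
\end{align*}
and set $\widetilde W_b^{(l)}=\widetilde W_{b-1}^{(l)}+Y_b^{(l)}$. The definition has the following key property:
\begin{equation}\label{eq:key}
\text{for $j\in I_b$, the functions $\psi_j^{(1)},\dots,\psi_j^{(l)}$ are determined by }\big(Y_{b'}^{(l')}\big)_{b'<b,\ l'<l}.
\end{equation}

\begin{lemma}\label{lem:noisy}
Let $\ell=\log(eN)$ and $A=28\sqrt L\,(Hd)^{3/2}e^{2\beta}N^{1/3}$. For all demonstrations and all $l$, the expectation over the noise satisfies
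\[
\E\,|W_N^{(l)}-\widetilde W_J^{(l)}|_*\le(2G^2\ell)^{l-1}A.
\]
\end{lemma}

\begin{proof}
We first bound the noise. One row of $\xi$ defines a Gaussian process $X_q$, its inner product with $\phi(q)$. The Jacobian of $\phi$ at $q$ has Gram matrix $e^{\|q\|^2}(I+qq^T)$. On the ball $\|q\|^2\le\beta$, it follows that
\[
\E(X_q-X_{q'})^2\le(1+\beta)e^\beta\|q-q'\|^2.
\]
The Sudakov--Fernique comparison with a linear process gives $\E\sup_q(X_q-X_0)\le\sqrt{\beta(1+\beta)d}\,e^{\beta/2}$. By symmetry,
\[
\E\sup_q|X_q|\le1+2\sqrt{\beta(1+\beta)d}\,e^{\beta/2}\le3\sqrt d\,e^{3\beta/2}.
\]
Summing over the $H(d+1)$ rows gives $\E|\xi|_*\le6Hd^{3/2}e^{3\beta/2}$. Let $\nu_l=\sigma\max_b|\sum_{b'\le b}\xi_{b'}^{(l)}|_*$. L\'evy's maximal inequality for symmetric sums yields
\[
\E\nu_l\le2\sigma\sqrt J\,\E|\xi|_*\le24\sqrt L\,(Hd)^{3/2}e^{2\beta}N^{1/3}.
\]

Next we follow the errors through the layers. Let $e_l=\max_{j\le N}j\,\|h_j^{(l)}-\widetilde h_j^{(l)}(z_j)\|$, so that $e_0=0$. Let $\Delta_l$ be the largest of $|W_N^{(l)}-\widetilde W_J^{(l)}|_*$ and all $|W_j^{(l)}-\widetilde W_{b-1}^{(l)}|_*$ with $j\in I_b$. Eq.~\eqref{eq:lipR} gives
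\[
e_l\le G(e_{l-1}+\Delta_l).
\]
Each difference of weights has four parts: the changed states of earlier tokens, the omitted part of the current block, the truncation, and the noise. Using Eq.~\eqref{eq:lipPhi} and $\sum_{j\le N}1/j\le\ell$, we obtain
\[
\Delta_l\le G\ell\,e_{l-1}+\sqrt2e^\beta B+1+\nu_l .
\]
The last three terms have total expectation at most $A$. Put $x_l=\E(e_{l-1}+\Delta_l)$. Then $x_1\le A$ and, since $G\ge2$,
\[
x_{l+1}\le(1+G\ell)Gx_l+A\le\tfrac32G^2\ell\,x_l+A .
\]
Induction gives $\E\Delta_l\le x_l\le(2G^2\ell)^{l-1}A$.
\end{proof}

\subsection{Sampling the Noisy Pass in $L$ Steps}

The next lemma shows that a few expectations determine the law of one noisy demonstration, in any dimension.

\begin{lemma}\label{lem:surrogate}
Let $\psi:\Z\to\R^D$ satisfy $\|\psi(z)\|\le\sigma$, let $\xi\sim\mathcal N(0,I_D)$, and let $\eta\in(0,1)$. There are $m_0\le C\eta^{-4}\log|\Z|$ features $g_r:\Z\to[-1,1]$ with the following property. If $|\E_Pg_r-\E_{P'}g_r|\le\eta/2$ for all $r$, then the laws of $\psi(z)+\sigma\xi$ under $z\sim P$ and $z\sim P'$ are within total variation $\eta$.
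\end{lemma}

\begin{proof}
By scaling, assume $\sigma=1$, and put $\mu=P-P'$. The density of $\psi(z)+\xi$ relative to that of $\xi$ is $y\mapsto e^{y^T\psi(z)-\|\psi(z)\|^2/2}$. By Cauchy--Schwarz,
\[
(2\,\TV)^2\le\E_\xi\Big(\sum_z\mu(z)e^{\xi^T\psi(z)-\|\psi(z)\|^2/2}\Big)^2=\sum_{z,z'}\mu(z)\mu(z')e^{\psi(z)^T\psi(z')}.
\]
As in \citet{rahimi}, draw $\omega\sim\mathcal N(0,I_D)$ and a uniform phase $\vartheta$, and set
\[
g(z)=e^{(\|\psi(z)\|^2-1)/2}\cos(\omega^T\psi(z)+\vartheta)\in[-1,1].
\]
Then $2e\,\E[g(z)g(z')]=e^{\psi(z)^T\psi(z')}$. By Hoeffding's inequality and a union bound, there exist $m_0$ draws for which $\frac{2e}{m_0}\sum_rg_r(z)g_r(z')$ differs from this kernel by less than $\eta^2/4$ on all pairs. As $\|\mu\|_1\le2$, we get $(2\,\TV)^2\le2e(\eta/2)^2+\eta^2\le4\eta^2$.
\end{proof}

\begin{lemma}\label{lem:sample}
There is an $L$-step dual learner of size $M\le CL^6N^{12}\log|\Z|$ whose output, for every $P$ and all admissible errors, is within total variation $1/N$ of the array $Y=(Y_b^{(l)})_{b,l}$.
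\end{lemma}

\begin{proof}
\emph{Factorizing the law.} Fix $b$, $l$ and the values of $(Y_{b'}^{(l')})_{b'<b,\,l'<l}$. By Eq.~\eqref{eq:key}, these values determine the stacked functions $\psi_j^{(\le l)}=(\psi_j^{(1)},\dots,\psi_j^{(l)})$ for $j\in I_b$. By Lemma~\ref{lem:lip}, their norms are at most $\sigma$. For a task $P'$, let $p_{b,l}^{P'}$ be the density of
\[
\sum_{j\in I_b}\psi_j^{(\le l)}(z_j)+\sigma\xi,\qquad z_j\sim P'\text{ independently}.
\]
This is a finite Gaussian mixture, so its conditional densities are defined everywhere.

The demonstrations and noise in block $b$ are independent of the earlier blocks. Given those blocks, $Y_b^{(\le l)}$ therefore has density $p_{b,l}^P$. Hence $Y$ has density
\begin{equation}\label{eq:factor}
\prod_{b=1}^J\prod_{l=1}^Lp_{b,l}^{P}\big(y_b^{(l)}\mid y_b^{(<l)}\big).
\end{equation}
The conditioning on $y_b^{(<l)}$ accounts for the reuse of the same demonstrations in all layers.

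\emph{The learner.} Let $\eta=1/(4LN^2)$. Before step $l$, the learner has sampled all entries in layers below $l$, so it knows $\psi_j^{(\le l)}$ for every $j\in[N]$. It proceeds as follows.
\begin{enumerate}
\item It takes one step with the features that Lemma~\ref{lem:surrogate} gives for all these $N$ functions. There are $m=Nm_0$ features in total.
\item It rounds each returned coordinate to a grid of spacing $\eta/4$ with a fresh uniform shift.
\item For each $b$, it picks a task $\widehat P_{b,l}$ whose expectations on the features of block $b$ are within $\eta/4$ of the rounded values. If there is none, it picks a default task.
\item For each $b$, it samples $y_b^{(l)}$ from $p_{b,l}^{\widehat P_{b,l}}(\,\cdot\mid y_b^{(<l)})$.
\end{enumerate}
Feature parameters and tasks are chosen as the first valid rational ones in a fixed enumeration. This makes all choices measurable. It also ensures that $\widehat P_{b,l}$ depends only on the features of block $b$ and their rounded values.

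\emph{Removing the errors.} Call the run \emph{ideal} if every step returns exact expectations. Couple it with the actual run by using the same randomness. The two runs agree unless some expectation in the ideal run lies within $1/M$ of a rounding boundary. Each shift is independent of the expectation it rounds, so this has probability at most $8Lm/(M\eta)$. We take $M=64L^2N^3m\le CL^6N^{12}\log|\Z|$, which bounds the probability by $1/(2N)$.

\emph{Accuracy of the ideal run.} Condition on all shifts. The rounded values are within $\eta/8$ of the truth, so $\widehat P_{b,l}$ exists and matches $P$ within $\eta/2$ on its features. By Eq.~\eqref{eq:key}, it is a function of entries in blocks $b'<b$ only. Replace the samples of block $b$ one at a time. At each replacement the other summands form an independent shift, so Lemma~\ref{lem:surrogate} gives
\begin{equation}\label{eq:block}
\TV\big(p_{b,l}^{P},\,p_{b,l}^{\widehat P_{b,l}}\big)\le|I_b|\,\eta .
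\end{equation}

The density of the ideal run is Eq.~\eqref{eq:factor} with $\widehat P_{b,l}$ in place of $P$ in factor $(b,l)$. That factor conditions only on entries $(b',l')$ with $b'\le b$ and $l'<l$. So although the learner samples layer by layer, the same product also describes sampling block by block, with $l$ increasing inside each block. We compare the two laws in this second order.

Couple the entries one at a time by maximal couplings. The total variation is then at most the sum over $(b,l)$ of the expected distance between the two conditional laws, with expectations taken under Eq.~\eqref{eq:factor}. For any two joint densities $p$ and $p'$, the triangle inequality gives
\[
\E_{x\sim p}\TV\big(p(\cdot\mid x),p'(\cdot\mid x)\big)\le2\,\TV(p,p').
\]
Given the earlier blocks, both densities in Eq.~\eqref{eq:block} are fixed, and $y_b^{(<l)}$ follows the marginal of $p_{b,l}^P$. Term $(b,l)$ is therefore at most $2|I_b|\eta$. The sum is at most $2LN\eta=1/(2N)$. Adding the probability that the actual run differs from the ideal one proves the lemma.
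\end{proof}

\subsection{Completing the Proof}

The learner samples the array as in Lemma~\ref{lem:sample} and forms $\widetilde W_J^{(l)}=\sum_bY_b^{(l)}$. After receiving $u_0$, it decodes from these weights. At a cost of $1/N$ in total variation, we may assume that the array comes from the noisy pass on the Transformer's own demonstrations.

Apply Lemma~\ref{lem:decode} conditionally on the demonstrations and the noise, with $\Delta_l=|W_N^{(l)}-\widetilde W_J^{(l)}|_*$. Lemma~\ref{lem:noisy} gives $\E\delta\le GAL(5G^2\ell)^{L-1}$. Put
\[
\kappa=(LHd)^{3/2}(5G^2\ell)^LN^{-1/6},
\]
so that $\varepsilon_N=6\kappa$ and $1/N\le\kappa/20$. Since $\lambda e^{2\beta}\le G/2$, we have
\[
\frac{\lambda\,\E\delta}{\sqrt N}\le14G^2(LHd)^{3/2}(5G^2\ell)^{L-1}N^{-1/6}\le2.8\,\kappa .
\]
By convexity of total variation, the sampled transcripts are within $2.8\kappa+1/N\le\varepsilon_N$.

For greedy decoding, suppose that $2\lambda\delta\le\sqrt N$ and that every margin of the true run exceeds $N^{-1/2}$. By Lemma~\ref{lem:decode} and induction on the position, the two runs produce the same tokens. Markov's inequality shows that the first condition fails with probability at most $5.6\kappa$, and $5.6\kappa+1/N\le\varepsilon_N$. \qed

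\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

\emph{A canonical run.} Draw the learner's seed. For each of its $LM$ returned coordinates, draw an independent uniformly shifted grid of spacing $1/M$. In the canonical run, $\widehat w^{(l)}$ is the rounding of $\E_Pg^{(l)}$ to these grids, which is admissible. Let $\rho=\epsilon/(12LM^2)$. With probability at least $1-\epsilon/3$, all $LM$ expectations are more than $2\rho$ away from the rounding boundaries.

\emph{The Transformer.} Take $Q=K=0$. The intended state after layer $l$ is a binary code of the token followed by $\widehat w^{(1)},\dots,\widehat w^{(l)}$. The query has a code of its own. We first define the maps on states whose stored weights are grid points in $[-2,2]$.
\begin{itemize}
\item The value in layer $l$ is $g^{(l)}(z)/\sqrt M$, where $g^{(l)}$ is the feature map that the learner selects given the stored weights. The query has value zero.
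\item The map $F^{(l)}$ appends the rounding of $\sqrt M\,o$, provided each coordinate of $\sqrt M\,o$ lies in $[-1,1]$ and is at least $\rho$ away from the boundaries.
\item The readout, which may depend on $u_0$, gives logit $\log(3|\Sigma|/\epsilon)$ to the learner's output and zero to all other symbols.
\end{itemize}
The width is $d=O(LM+\log|\Z|)$. On these domains, two inputs with different outputs are at least $2\rho/\sqrt M$ apart, so the maps have polynomial Lipschitz constants. We extend them to all inputs by Kirszbraun's theorem. We then clip each coordinate of the value to $[-M^{-1/2},M^{-1/2}]$.

\emph{Correctness.} Extend the prompt to an infinite independent sequence, and let $n_0=\lceil C\rho^{-2}\log(1/\rho)\rceil$. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon/3$ the canonical features satisfy
\[
\Big\|\frac1i\sum_{j\le i}g^{(l)}(z_j)-\E_Pg^{(l)}\Big\|_\infty\le\rho/2\qquad\text{for all $l$ and all $i\ge n_0$}.
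\]
Put $n_l=n_0(8/\rho)^l$. We claim that after layer $l$, every position $i$ with $n_l\le i\le N+1$ stores the canonical weights. By induction, at most $n_{l-1}+1$ of the values averaged at position $i$ differ from the canonical ones, counting the query. They change each coordinate of $\sqrt M\,o_i$ by at most $2(n_{l-1}+1)/n_l\le\rho/2$. So each coordinate is within $\rho$ of its expectation and is rounded correctly.

Finally, $n_L\le(2LM/\epsilon)^{CL}$, and the readout samples a wrong symbol with probability at most $\epsilon/3$. \qed

\section{Proofs for Section~\ref{sec:hierarchy}}\label{app:hierarchy}

\subsection{Proof of Theorem~\ref{thm:hierarchy}(i)}

Let $k=L+1$. Each token stores $x$, $y$ and one-hot codes of $t$ and $p$. The query uses the placeholder $y=0$. Before layer $l$, the token also stores a number $c^{(l)}\in[0,1]$ and a register $v^{(l)}\in\R^n$ with coordinates
\[
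v^{(l)}_{r}=2\,\ReLU\big(c^{(l)}+\mathbf 1_{t=l}+\mathbf 1_{p=r}-2\big)-\ReLU\big(\mathbf 1_{t=l}+\mathbf 1_{p=r}-1\big).
\]
This equals $2c^{(l)}-1$ when $t=l$ and $r=p$, and it is zero otherwise. In particular, $\|v^{(l)}\|\le1$. The embedding sets $c^{(1)}=y$.

Layer $l$ averages $v^{(l)}$ by uniform attention. From the average $o$, its FFN computes
\[
\widehat s_{l,r}=\mathrm{clip}_{[0,1]}\big(\tfrac12+kn\,o_r\big),\qquad
c^{(l+1)}=\mathrm{par}\Big(y+\sum_{r}\ReLU(x_r+\widehat s_{l,r}-1)\Big),
\]
and then $v^{(l+1)}$. Here $\mathrm{par}$ is the piecewise linear interpolation of parity on $\{0,\dots,n+1\}$. These are constant-depth ReLU networks with $O(n)$ units. They write to fresh coordinates of the residual stream.

If $\widehat s_{l-1}=s_{l-1}$, then a demonstration of type $l$ has $c^{(l)}=s_{l,p}$. The resulting value has mean $(2s_l-\mathbf 1)/(kn)$. Put $\rho=1/(2kn)$. Whenever $o$ is within $\rho$ of this mean in every coordinate, we get $\widehat s_l=s_l$ exactly.

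The correctness argument of Appendix~\ref{app:converse} applies with this $\rho$. With probability at least $1-1/(2n)$, it shows that every position $i\ge n_0(8/\rho)^l$ recovers $s_1,\dots,s_l$. For $N\ge(CLn)^{L+4}$, the query therefore recovers all the strings, and it holds $c^{(k)}=s_L^Tx\bmod2$. The last FFN computes its label as
\[
\Big|\,c^{(k)}-\sum_r\ReLU\big(\widehat s_{k,r}+\mathbf 1_{p=r}-1\big)\Big|.
\]
A logit gap of $\log(2n)$ completes the construction. \qed

\subsection{Proof of Theorem~\ref{thm:hierarchy}(ii)}

By Theorem~\ref{thm:main}, it suffices to bound the accuracy of an $L$-step dual learner of size $M$ under one choice of admissible errors. Fix its seed. Let $P_l$ be the task $P$ with the labels of all types $t>l$ replaced by fair coins. In step $l$, answer each feature $g$ with $\E_{P_l}g$ if this is admissible, and with $\E_Pg$ otherwise.

Compare this with the \emph{reference run}, which always answers $\E_{P_l}g$. The task $P_l$ depends only on $s_1,\dots,s_l$. So in the reference run, the features of step $l$ depend only on $s_1,\dots,s_{l-1}$. For such a feature, define
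\[
\widehat g_{t,p}(s)=\E_{x,y}\big[g(t,p,x,y)(-1)^{y+s^Tx}\big],
\]
where $x$ and $y$ are uniform. Relative to a fair coin, the true label has density $1+(-1)^{y+s_{t-1}^Tx+s_{t,p}}$. Hence
\[
\E_Pg-\E_{P_l}g=\frac1{(L+1)n}\sum_{t>l}\sum_{p}(-1)^{s_{t,p}}\,\widehat g_{t,p}(s_{t-1}).
\]
Bessel's inequality gives $\sum_s\widehat g_{t,p}(s)^2\le1$. For $t>l$, the string $s_{t-1}$ is uniform and independent of $g$. By Jensen's inequality, the difference above has second moment at most $2^{-n}$. Markov's inequality and a union bound over the $LM$ features show that the two runs differ with probability at most $LM^32^{-n}$.

The output of the reference run does not depend on $s_{L+1}$, while the label of the query contains the uniform bit $s_{L+1,p}$. Its accuracy is therefore $1/2$. For $N\le2^{n/40}$ and $L\le n$,
\[
LM^32^{-n}\le\mathrm{poly}(n)\,N^{36}\,2^{-n}\le C2^{-n/20}.
\]
Adding $\varepsilon_N$ gives the bound. The last statement follows from Eq.~\eqref{eq:eps}, since $\log(eN)\le n$. \qed

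\subsection{Proof of Corollary~\ref{cor:classical}}

For (i), we use the SQ lower bound of \citet{dagan}, with their parameter $r=1/2$. It states the following for an absolute constant $c>0$, for $\gamma<1/4$ and for $n\ge\gamma^{-11/5}$. Suppose a non-adaptive SQ algorithm with tolerance $\exp(-c\gamma^{-1/5})$ has expected error at most $\frac12-\sqrt\gamma$ on every task on $\{\pm1\}^{2n}$ that is linearly separable with normalized margin $\gamma$. Then it makes at least $\exp(c\gamma^{-1/5})$ queries.

For $L=1$, the learner of Theorem~\ref{thm:main} is non-adaptive. It receives $u_0$ only after its step, so fixing its remaining randomness defines a hypothesis. If $\gamma$ is small and $N\le\exp(c\gamma^{-1/5}/24)$, its size is below $\exp(c\gamma^{-1/5})$. Its error therefore exceeds $\frac12-\sqrt\gamma$ for some task and some admissible errors. The Transformer's error on that task is within $\varepsilon_N$ of the learner's.

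For (ii), repeat the proof of Theorem~\ref{thm:hierarchy}(ii), with all labels replaced by fair coins in every step. The reference run is then independent of the hidden parity $s$. It agrees with the actual run except with probability $LM^32^{-n}$. The label $s^Tx\bmod2$ of the query is uniform unless $x=0$, which has probability $2^{-n}$. \qed

\end{document}
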